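# A SHORT PROOF OF THE RATE FOR ERRORS-IN-VARIABLES PARTIALLY LINEAR ADDITIVE MODELS WITH NORMALIZED KERNELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the rate that Lee, Han and Park (2018) stated for the parametric part of a partially linear additive model with contaminated predictors. The errors in the nonparametric part are ordinary smooth with known distribution, and the component functions are twice continuously differentiable. The proof rests on a Pythagorean identity and second moment bounds, and uses neither empirical process theory nor uniform rates for smooth backfitting. For bandwidths that meet the original condition and make the original bound tend to zero, it removes one term and all factors of $\log n$ from that bound, and replaces sub-Gaussian tails by finite fourth moments. We work with a deconvolution kernel that integrates to one, as the original argument requires. The kernel formula printed there needs a correction near the boundary to have this property, and we show that the rate can fail without the correction.

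*Key words and phrases:* Deconvolution, errors in variables, kernel smoothing, rate of convergence, smooth backfitting.

## 1. Introduction

In this paper we revisit the model

$$Y=\boldsymbol\theta^{0\top}\mathbf X+m(\mathbf Z)+\varepsilon,\qquad m(\mathbf z)=m_0+m_1(z_1)+\cdots+m_d(z_d), \tag{1.1}$$

where $\mathbf Z\in[0,1]^d$ and the predictors are not observed. The data are $n$ independent copies of $(Y,\mathbf X^*,\mathbf Z^*)$, with $\mathbf X^*=\mathbf X+\mathbf U$ and $\mathbf Z^*=\mathbf Z+\mathbf V$. We take $(\mathbf X,\mathbf Z)$, $\mathbf U$, $\mathbf V$ and $\varepsilon$ to be independent. Both $\varepsilon$ and $\mathbf U$ are centered, and the covariance matrix $\boldsymbol\Sigma_{\mathbf U}$ is known. The $V_j$ are pairwise independent and have known symmetric densities, whose characteristic functions decay like $|t|^{-\beta}$.

For $d=1$, the estimation of $\boldsymbol\theta^0$ was studied by Liang, Härdle and Carroll (1999) when $\mathbf V=\mathbf 0$, and by Zhu and Cui (2003) when both errors are present. Yu, Mammen and Park (2011) treated general $d$ without measurement errors. Lee, Han and Park (2018), henceforth LHP, addressed the full problem. Their estimator $\hat{\boldsymbol\theta}$ uses a bandwidth $h$ for smooth backfitting and a bandwidth $g$ for averaging products of residuals. Let $\tau(b)$ equal $1$, $\sqrt{\log b^{-1}}$ or $b^{1/2-\beta}$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. Under regularity conditions, and when $nh^{3+2\beta}\tau(h)^{-2}/\log n$ is bounded away from zero, their Theorem 1 states that

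$$\begin{aligned}
\hat{\boldsymbol\theta}&=\boldsymbol\theta^0+O(g^2)+O(h^3)+O_p(r_n),\\
r_n&=n^{-1/2}\tau(g)^2+n^{-1/2}hg^{-2\beta}\sqrt{\log n}+n^{-1}h^{-1-2\beta}\tau(h)^2\log n .
\end{aligned}\tag{1.2}$$

Their proof, the only one we know of, splits the numerator and the denominator of $\hat{\boldsymbol\theta}$ into seven terms each. It relies on four lemmas proved in a supplement, on empirical process theory, and on the kernel envelope and uniform rates of Han and Park (2018).

Our argument needs no such expansion. By polarization, it suffices to study the residual sum of squares of one scalar response. At a fixed additive function, the mean of this criterion obeys a Pythagorean identity. Its random part is bounded over a whole Sobolev ball by writing each function as a mixture of step functions. All we then need from backfitting is an $L^2$ rate and a bound on the first derivative, and we read both off the backfitting equations.

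The statement (1.2) needs two qualifications.

First, LHP assert, and use throughout, that their deconvolution kernel integrates to one. The formula they print does not have this property, and Section 6 shows that (1.2) is false if that formula is taken literally. We prove (1.2) for a class of kernels that satisfy the asserted identities and agree with the printed formula away from the boundary.

Second, we make explicit three things that their proof uses tacitly. The baseline kernel is a symmetric probability density. The $m_j$ are twice continuously differentiable, as is needed for their (4.11)–(4.13). The bandwidths are such that the bound tends to zero, as is needed to invert the denominator. With these understandings, Theorem 1 below contains (1.2) for all $d$ and $\beta$, with no relation imposed between $g$ and $h$.

The ingredients have precedents. The view of smooth backfitting as a projection is due to Mammen, Linton and Nielsen (1999); see also Hiabu, Mammen and Meyer (2022). Combining orthogonality with a uniform bound over a smoothness class is a standard semiparametric strategy (Andrews (1994)). The step function device is the one behind the $L^2$ Koksma–Hlawka inequality; see Zaremba (1968) and Dick, Hinrichs and Pillichshammer (2014). The threshold $\beta=1/2$ for deconvolving a step function is known from Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011) and Söhl and Trabs (2012). No result of these papers is used below.

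## 2. Normalized Deconvolution Kernels

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or the bandwidths, and $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure. We write $\phi_F$ for the Fourier transform of a function $F$, and $\phi_{V_j}$ for the characteristic function of $V_j$. In this section we fix a coordinate $j$ and a bandwidth $0<b\le1/4$, and assume (A1) and (A2) of Section 4.

Let $K$ be the baseline kernel and $K_b=b^{-1}K(\cdot/b)$. Integration by parts shows that $(1+|t|)^{\lfloor\beta\rfloor+1}\phi_K(t)$ is bounded and square integrable. Hence the deconvolution kernel $K_b^D$ of Stefanski and Carroll (1990), whose Fourier transform is $\phi_K(bt)/\phi_{V_j}(t)$, belongs to $L^2(\mathbb R)$, and

$$|\phi_K(bt)/\phi_{V_j}(t)|\le C\min(1+|t|,\,1/b)^\beta. \tag{2.1}$$

Put $J=[-b,1+b]$. For a bounded function $F$ that equals a constant $F_\infty$ outside $J$, define

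$$F^\star(x)=F_\infty+\int_J\{F(t)-F_\infty\}K_b^D(t-x)\,dt .$$

The map $F\mapsto F^\star$ is linear and $1^\star=1$. Since $K_b^D$ convolved with the density of $V_j$ is $K_b$,

$$\mathrm EF^\star(u+V_j)=\int F(t)K_b(t-u)\,dt. \tag{2.2}$$

The normalized kernel of smooth backfitting is

$$K_b(z,t)=\frac{K_b(z-t)}{\int_0^1K_b(v-t)\,dv},\qquad z,t\in[0,1]. \tag{2.3}$$

By Parseval's identity, the kernel printed at (3.3) of LHP is

$$K_b^\circ(z,x)=\int_0^1K_b(z,t)K_b^D(t-x)\,dt .$$

It amounts to setting $K_b(z,t)=0$ for $t\notin[0,1]$. Its integral over $z\in[0,1]$ is $\int_0^1K_b^D(t-x)\,dt$, which tends to zero as $|x|\to\infty$ and so is not identically one.

The remedy is to extend (2.3) by probability densities. We call an extension to $t\in\mathbb R$ *admissible* if it has the following properties.

(K1) Each $K_b(\cdot,t)$ is a Lipschitz probability density on $[0,1]$, with $K_b(z,t)\le C/b$ and $|\partial_zK_b(z,t)|\le C/b^2$.

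(K2) For $t\in J$, $K_b(z,t)=0$ when $|z-t|>2b$. For $t\notin J$, $K_b(\cdot,t)$ does not depend on $t$ and vanishes on $[2b,1-2b]$.

For example, one may use $K_b(\cdot,1)$ for $t\in(1,1+b]$ and $K_b(\cdot,0)$ for all other $t\notin[0,1]$. We fix any admissible extension and set

$$K_b^\star(z,\cdot)=\{K_b(z,\cdot)\}^\star,\qquad \bar K_b(z,u)=\int K_b(z,t)K_b(t-u)\,dt .$$

Then $K_b^\star(z,\cdot)=K_b^\circ(z,\cdot)$ for $z\in[2b,1-2b]$. From $1^\star=1$ and (2.2) we get the two identities asserted at (3.4) of LHP:

$$\int_0^1K_b^\star(z,x)\,dz=1\quad(x\in\mathbb R),\qquad \mathrm EK_b^\star(z,u+V_j)=\bar K_b(z,u). \tag{2.4}$$

For $z,u\in[0,1]$, only $t\in J$ contributes to $\bar K_b(z,u)$. Therefore

$$\begin{gathered}
0\le\bar K_b\le C/b,\qquad |\partial_z\bar K_b|\le C/b^2,\qquad \bar K_b(z,u)=0\ \text{ if }|z-u|>3b,\\
\int_0^1\bar K_b(z,u)\,dz=1,\qquad \frac12\le\int_0^1\bar K_b(z,u)\,du\le C .
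\end{gathered}\tag{2.5}$$

For the lower bound, keep only $t\in[0,1]$. Integration over $u$ then cancels the denominator in (2.3) and leaves $\int_0^1K_b(z-t)\,dt\ge1/2$. Also, if $z$ or $u$ lies in $[5b,1-5b]$, then $\bar K_b(z,u)$ equals the symmetric kernel $(K*K)_b(z-u)$.

For a function $a$ on $[0,1]$ we write

$$T_ba(x)=\int_0^1a(z)K_b^\star(z,x)\,dz,\qquad \bar T_ba(u)=\int_0^1a(z)\bar K_b(z,u)\,dz,$$

so that $\mathrm ET_ba(u+V_j)=\bar T_ba(u)$.

## 3. Estimation of the Model

We use bandwidths $h_j\asymp h$ and $g_j\asymp g$, but suppress the index: a kernel in the $j$th coordinate is always built from $V_j$ and from $h_j$ or $g_j$. Kernels with vector arguments are products over the coordinates. We write $P_n$ for the sample average and $P$ for the expectation over one observation.

Let $\mathcal H$ be the space of functions $a(\mathbf z)=\sum_ja_j(z_j)$ with $a_j\in L^2[0,1]$. If the constants are allocated so that $\int a_j=0$ for $j\ge2$, then

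$$\|a\|^2=\sum_j\|a_j\|^2. \tag{3.1}$$

Thus $\mathcal H$ is closed in $L^2([0,1]^d)$ and, by (A3) below, in $L^2$ of the law of $\mathbf Z$. For a response $W$, let $f_W$ be the projection of $\mathrm E(W|\mathbf Z=\cdot)$ onto $\mathcal H$ in the latter space. Put $\eta_k=f_{X_k}=f_{X_k^*}$, $\boldsymbol\eta=(\eta_k)$ and $\xi=f_Y=\boldsymbol\theta^{0\top}\boldsymbol\eta+m$.

Let $\hat p(\mathbf z)=P_nK_h^\star(\mathbf z,\mathbf Z^*)$. By (2.4), its one- and two-dimensional marginals are $\hat p_j=P_nK_h^\star(z_j,Z_j^*)$ and $\hat p_{jk}=P_nK_h^\star(z_j,Z_j^*)K_h^\star(z_k,Z_k^*)$. The smooth backfitting estimator $\hat f_W=\sum_j\hat f_j\in\mathcal H$ solves

$$\hat p_j(z_j)\hat f_j(z_j)+\sum_{k\ne j}\int_0^1\hat p_{jk}(z_j,z_k)\hat f_k(z_k)\,dz_k=P_nWK_h^\star(z_j,Z_j^*),\qquad1\le j\le d. \tag{3.2}$$

This is the system (2.3) of LHP multiplied by $\hat p_j$. Indeed, moving constants between components does not affect (3.2). If each component is centered with respect to $\hat p_j$, integrating (3.2) shows that the remaining constant is $P_nW$.

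With $\hat\eta_k=\hat f_{X_k^*}$ and $\hat\xi=\hat f_Y$, the estimator of LHP is $\hat{\boldsymbol\theta}=\hat{\mathbf D}^{-1}\hat{\boldsymbol\gamma}$, where

$$\begin{aligned}
\hat{\mathbf D}&=P_n\int_{[0,1]^d}\{\mathbf X^*-\hat{\boldsymbol\eta}(\mathbf z)\}\{\mathbf X^*-\hat{\boldsymbol\eta}(\mathbf z)\}^\top K_g^\star(\mathbf z,\mathbf Z^*)\,d\mathbf z-\boldsymbol\Sigma_{\mathbf U},\\
\hat{\boldsymbol\gamma}&=P_n\int_{[0,1]^d}\{\mathbf X^*-\hat{\boldsymbol\eta}(\mathbf z)\}\{Y-\hat\xi(\mathbf z)\}K_g^\star(\mathbf z,\mathbf Z^*)\,d\mathbf z .
\end{aligned}\tag{3.3}$$

## 4. Theoretical Properties

We work under the following conditions.

(A1) For some $\beta>0$, $|\phi_{V_j}(t)|\ge c(1+|t|)^{-\beta}$ for all $t$ and $j$.

(A2) $K$ is a symmetric probability density supported on $[-1,1]$. It has $\lfloor\beta\rfloor+1$ continuous derivatives on that interval, and $K^{(\ell)}(\pm1)=0$ for $0\le\ell\le\lfloor\beta\rfloor$.

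(A3) The density of $\mathbf Z$ lies between two positive constants on $[0,1]^d$, and its marginals $p_j$ are Lipschitz.

(A4) Each $\mathrm E(X_k^2|\mathbf Z=\cdot)$ is bounded.

(A5) The components of $m$ and of each $\eta_k$ are twice continuously differentiable on $[0,1]$.

(A6) $\mathbf D=\mathrm E\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}^\top$ is positive definite.

(A7) $X_k$, $U_k$ and $\varepsilon$ have finite fourth moments.

Apart from the tacit requirements on $K$ and $m$ noted in Section 1, each condition follows from the one with the same number in LHP. Put

$$\sigma_n^2=n^{-1}h^{-1-2\beta}\tau(h)^2,\qquad s_n=n^{-1/2}\tau(g)^2+\sigma_n^2 .$$

**Theorem 1.** *Assume* (A1)–(A7), *and let $K^\star$ be built from an admissible extension. Let $h,g\to0$ with $nh^{3+2\beta}\tau(h)^{-2}\to\infty$. Then $\hat{\boldsymbol\eta}$ and $\hat\xi$ exist and are unique with probability tending to one, and*

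$$|\hat{\mathbf D}-\mathbf D|+|\hat{\boldsymbol\gamma}-\mathbf D\boldsymbol\theta^0|\le C(g^2+h^3)+O_p(s_n). \tag{4.1}$$

*If also $n^{-1/2}\tau(g)^2\to0$, then*

$$\hat{\boldsymbol\theta}=\boldsymbol\theta^0+O(g^2)+O(h^3)+O_p(s_n). \tag{4.2}$$

The condition on $h$ says that $\sigma_n=o(h)$, and is weaker than that of LHP. The last condition holds whenever $r_n\to0$, and always when $\beta<1/2$. Since $s_n\le r_n$ for $n\ge3$, (4.2) implies (1.2). The case where $\mathbf X$ is observed exactly is included by taking $\mathbf U=\mathbf 0$.

Substituting bandwidths in (4.2) gives the following rates. For the first, note that $2+4\beta<3+2\beta$ when $\beta<1/2$, so that $\sigma_n^2=o(n^{-1/2})$.

**Theorem 2.** *Assume* (A1)–(A7), *and let $K^\star$ be built from an admissible extension.*

(i) *If $\beta<1/2$, $g=O(n^{-1/4})$, $h=O(n^{-1/6})$ and $nh^{3+2\beta}\to\infty$, then $\hat{\boldsymbol\theta}-\boldsymbol\theta^0=O_p(n^{-1/2})$.*

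(ii) *If $\beta=1/2$ and $h\asymp g\asymp n^{-1/4}\sqrt{\log n}$, then $\hat{\boldsymbol\theta}-\boldsymbol\theta^0=O_p(n^{-1/2}\log n)$.*

(iii) *If $\beta>1/2$, $g\asymp n^{-1/(2+4\beta)}$ and $h\asymp g\log n$, then $\hat{\boldsymbol\theta}-\boldsymbol\theta^0=O_p(n^{-1/(1+2\beta)})$.*

Compared with Theorem 2 of LHP, part (i) puts no lower bound on $g$, and part (iii) saves a factor $\sqrt{\log n}$.

*Proof of Theorem 1.* Let $W$ be a fixed linear combination of $Y$ and the $X_k^*$. Write $f=f_W$, $\hat f=\hat f_W$ and $R=W-f(\mathbf Z)$. Then $(W,\mathbf Z)$ is independent of $\mathbf V$, $\mathrm E(W^2|\mathbf Z)$ is bounded, and $\mathrm EW^4<\infty$. The components $f_j$ of $f$ are twice continuously differentiable, and

$$\mathrm E\,R\,a(\mathbf Z)=0\qquad\text{for all }a\in\mathcal H. \tag{4.3}$$

For a Lipschitz function $a$ on $[0,1]$, put $\|a\|_S=\|a\|+\|a'\|$. Then $\|a\|_\infty\le\|a\|_S$ and $\|a^2\|_S\le2\|a\|_S^2$. For $a\in\mathcal H$ with Lipschitz components, define $q_a=\int\{W-a(\mathbf z)\}^2K_g^\star(\mathbf z,\mathbf Z^*)\,d\mathbf z$. By normalization,

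$$q_a=W^2-2W\sum_jT_ga_j(Z_j^*)+\sum_jT_g(a_j^2)(Z_j^*)+\sum_{j\ne k}T_ga_j(Z_j^*)\,T_ga_k(Z_k^*). \tag{4.4}$$

We use two lemmas, which are proved in Section 5 under the conditions for (4.1).

**Lemma 1.** *There is a random variable $\Xi_n=O_p(n^{-1/2}\tau(g)^2)$ such that, simultaneously for all $a\in\mathcal H$ with Lipschitz components,*

$$|(P_n-P)q_a|\le\Xi_n\Big(1+\sum_j\|a_j\|_S\Big)^2 .$$

**Lemma 2.** *On an event that does not depend on $W$ and has probability tending to one,* (3.2) *has a unique solution $\hat f\in\mathcal H$. Its components are Lipschitz and, with constants allocated as in* (3.1),

$$\|\hat f-f\|\le Ch^{3/2}+O_p(\sigma_n),\qquad \sum_j\|\hat f_j\|_S=O_p(1).$$

Fix $a$. Averaging (4.4) over $\mathbf V$ replaces $T_g$ by $\bar T_g$, so $Pq_a=\mathrm E\int\{W-a(\mathbf z)\}^2\bar K_g(\mathbf z,\mathbf Z)\,d\mathbf z$. Write $W-a(\mathbf z)=R+\{f(\mathbf Z)-a(\mathbf z)\}$ and expand the square. The cross term is $2\mathrm ER\{f(\mathbf Z)-\sum_j\bar T_ga_j(Z_j)\}$, which vanishes by (4.3). This gives the Pythagorean identity

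$$Pq_a=\mathrm ER^2+\mathrm E\int\{f(\mathbf Z)-a(\mathbf z)\}^2\bar K_g(\mathbf z,\mathbf Z)\,d\mathbf z .$$

By (2.5), $|f(\mathbf Z)-f(\mathbf z)|\le Cg$ wherever the kernel is nonzero, and $\mathrm E\bar K_g(\mathbf z,\mathbf Z)\le C$. Hence

$$0\le Pq_a-\mathrm ER^2\le Cg^2+C\|a-f\|^2 .$$

This bound and Lemma 1 hold for all $a$ at once, so we may take $a=\hat f$. Lemma 2 then gives

$$|P_nq_{\hat f}-\mathrm ER^2|\le C(g^2+h^3)+O_p(s_n). \tag{4.5}$$

Both $f_W$ and $\hat f_W$ are linear in $W$. Applying (4.5) to $W_1+W_2$ and $W_1-W_2$ therefore gives the same bound for the corresponding bilinear forms. The empirical forms are the entries of $\hat{\mathbf D}+\boldsymbol\Sigma_{\mathbf U}$ and $\hat{\boldsymbol\gamma}$. Since

$$\mathbf X^*-\boldsymbol\eta(\mathbf Z)=\mathbf X-\boldsymbol\eta(\mathbf Z)+\mathbf U,\qquad Y-\xi(\mathbf Z)=\boldsymbol\theta^{0\top}\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}+\varepsilon,$$

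the population forms are the entries of $\mathbf D+\boldsymbol\Sigma_{\mathbf U}$ and $\mathbf D\boldsymbol\theta^0$. This proves (4.1).

If $n^{-1/2}\tau(g)^2\to0$, then $s_n\to0$, and (A6) gives $|\hat{\mathbf D}^{-1}|\le C$ with probability tending to one. Now (4.2) follows from $\hat{\boldsymbol\theta}-\boldsymbol\theta^0=\hat{\mathbf D}^{-1}(\hat{\boldsymbol\gamma}-\hat{\mathbf D}\boldsymbol\theta^0)$. $\square$

## 5. Proofs of the Lemmas

We first collect the second moment bounds. Define the seminorm $N_j(G)=\{\int_0^1\mathrm EG(u+V_j)^2\,du\}^{1/2}$. For $\omega\in\{1,W\}$ and $j\ne k$,

$$\mathrm E\big[(P_n-P)\,\omega\,G(Z_j^*)H(Z_k^*)\big]^2\le Cn^{-1}N_j(G)^2N_k(H)^2, \tag{5.1}$$

and the same holds with the factors involving $H$ omitted. To see this, bound the variance by the second moment and condition on $\mathbf Z$. Then $\omega$, $V_j$ and $V_k$ are independent, and both $\mathrm E(\omega^2|\mathbf Z)$ and the density of $(Z_j,Z_k)$ are bounded.

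We have $N_j(1)=1$ and $N_j(G)\le\|G\|$. Plancherel's theorem and (2.1) thus give

$$N_j(F^\star)\le|F_\infty|+Cb^{-\beta}\|F-F_\infty\|. \tag{5.2}$$

For an interval $I\subset J$ we have $|\phi_{1_I}(t)|\le C/(1+|t|)$, so they also give

$$N_j(1_I^\star)^2\le C\int\frac{\min(1+|t|,\,1/b)^{2\beta}}{(1+|t|)^2}\,dt\le C\tau(b)^2. \tag{5.3}$$

By (K1) and (K2), $\|\partial_z^\ell K_b(\cdot,t)\|^2\le Cb^{-1-2\ell}$ for $\ell=0,1$ and all $t$. Apply (5.2) to $F=\partial_z^\ell K_b(z,\cdot)$, square, and integrate over $z$ to get

$$\int_0^1N_j\big(\partial_z^\ell K_b^\star(z,\cdot)\big)^2dz\le Cb^{-1-2\beta-2\ell},\qquad\ell=0,1. \tag{5.4}$$

Next, let $G_s=T_b1_{[s,1]}$ for $s\in[0,1]$. Then $G_s=F^\star$ with $F(t)=\int_s^1K_b(z,t)\,dz\in[0,1]$. By (K1) and (K2),

$$F=F_\infty(1-1_J)+1_{[s,1+b]}+\rho,$$

where $|\rho|\le1$ and $\rho$ vanishes outside $J\cap[s-2b,s+2b]$. Use (5.3) for the indicators and (5.2) for $\rho$. Since $\tau(b)\ge\max(1,b^{1/2-\beta})$, we obtain

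$$\sup_sN_j(G_s)\le C\tau(b). \tag{5.5}$$

Finally, let $\lambda$ be Lebesgue measure on $[0,1]$ plus a unit mass at zero. For Lipschitz $a$, put $\dot a(0)=a(0)$ and $\dot a(s)=a'(s)$ for $s>0$. Then $a=\int\dot a(s)1_{[s,1]}\,\lambda(ds)$, so

$$T_ba=\int\dot a(s)G_s\,\lambda(ds),\qquad\int\dot a^2\,d\lambda\le2\|a\|_S^2. \tag{5.6}$$

In particular, $N_j(T_ba)\le C\tau(b)\|a\|_S$ by (5.5) and Minkowski's inequality.

*Proof of Lemma 1.* Take $b=g$. By (5.6) and the Cauchy–Schwarz inequality, for $j\ne k$,

$$\big|(P_n-P)T_ga_j(Z_j^*)T_ga_k(Z_k^*)\big|\le2\|a_j\|_S\|a_k\|_S\left[\iint\big\{(P_n-P)G_s(Z_j^*)G_t(Z_k^*)\big\}^2\lambda(ds)\lambda(dt)\right]^{1/2}.$$

The double integral does not involve $a$. By (5.1) and (5.5), its expectation is at most $Cn^{-1}\tau(g)^4$.

The same argument with a single integral handles $WT_ga_j(Z_j^*)$ and $T_g(a_j^2)(Z_j^*)$, with $\tau(g)^2$ in place of $\tau(g)^4$. Since $(P_n-P)W^2=O_p(n^{-1/2})$, the lemma follows from (4.4). $\square$

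*Proof of Lemma 2.* In terms of $\Delta=\hat f-f$, the system (3.2) reads

$$\hat p_j\Delta_j+\sum_{k\ne j}\int_0^1\hat p_{jk}(\cdot,z_k)\Delta_k(z_k)\,dz_k=e_j,\qquad1\le j\le d, \tag{5.7}$$

where

$$e_j(z)=P_nK_h^\star(z,Z_j^*)\Big\{W-f_j(z)-\sum_{k\ne j}T_hf_k(Z_k^*)\Big\}.$$

Let $\bar e_j=\mathrm Ee_j$ and $\bar p(\mathbf z)=\mathrm E\bar K_h(\mathbf z,\mathbf Z)$. By (2.4), the marginals $\bar p_j$ and $\bar p_{jk}$ of $\bar p$ are the means of $\hat p_j$ and $\hat p_{jk}$. Below, $\partial$ is the derivative in $z_j$.

*Random parts.* Integrate (5.1) over the free arguments, and use (5.4) together with $N_k(T_hf_k)\le C\tau(h)$. For $\ell=0,1$ this gives

$$\begin{aligned}
\|\partial^\ell(\hat p_j-\bar p_j)\|+\|\partial^\ell(e_j-\bar e_j)\|&=O_p(\sigma_nh^{-\ell}),\\
\|\partial^\ell(\hat p_{jk}-\bar p_{jk})\|&=O_p(n^{-1/2}h^{-1-2\beta-\ell})=O_p(\sigma_nh^{-1-\ell}).
\end{aligned}\tag{5.8}$$

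The last step uses $h^{1/2-\beta}\le\tau(h)$. Because $\sigma_n=o(h)$, both $\|\hat p_j-\bar p_j\|_S$ and $\|\hat p_{jk}-\bar p_{jk}\|$ are $o_p(1)$.

*Means.* By (2.5) and (A3), $c\le\bar p\le C$ and $|\partial\bar p_j|+|\partial\bar p_{jk}|\le C/h$. By (2.4) and (4.3),

$$\bar e_j(z)=\mathrm E\,\bar K_h(z,Z_j)\Big\{f_j(Z_j)-f_j(z)+\sum_{k\ne j}(f_k-\bar T_hf_k)(Z_k)\Big\}.$$

The expression in braces is $O(h)$ when $|z-Z_j|\le3h_j$. Hence (2.5) gives $|\bar e_j|\le Ch$ and $|\bar e_j'|\le C$.

Outside boundary strips of length $O(h)$ the kernel is symmetric. There, Taylor's formula and the Lipschitz property of $p_j$ show that $\mathrm E\bar K_h(z,Z_j)\{f_j(Z_j)-f_j(z)\}$ and $f_k-\bar T_hf_k$ are $O(h^2)$. The latter function is $O(h)$ on the strips, so $\int|f_k-\bar T_hf_k|=O(h^2)$. As $(Z_j,Z_k)$ has a bounded density, its contribution to $\bar e_j$ is $O(h^2)$ everywhere.

Thus $\bar e_j=O(h^2)$ outside the strips, and $\|\bar e_j\|\le Ch^{3/2}$. Together with (5.8), this gives

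$$\|e_j\|\le Ch^{3/2}+O_p(\sigma_n),\qquad\|e_j'\|=O_p(1),\qquad\|\partial\hat p_{jk}\|=O_p(1/h). \tag{5.9}$$

*Existence and the $L^2$ bound.* For $a\in\mathcal H$ decomposed as in (3.1),

$$\Big|\int a^2(\hat p-\bar p)\Big|\le\sum_j\|\hat p_j-\bar p_j\|_\infty\|a_j\|^2+\sum_{j\ne k}\|\hat p_{jk}-\bar p_{jk}\|\,\|a_j\|\,\|a_k\|\le o_p(1)\|a\|^2,$$

uniformly in $a$. So, with probability tending to one, $\hat p_j\ge c$ for all $j$, and $c\|a\|^2\le\int a^2\hat p\le C\|a\|^2$ for all $a\in\mathcal H$. This event does not involve $W$.

On this event, $\int a\tilde a\,\hat p$ is an equivalent inner product on $\mathcal H$. The system (5.7) says that

$$\int\Delta a\,\hat p=\sum_j\int e_ja_j\qquad\text{for all }a\in\mathcal H .$$

The right side equals $P_n\int\{W-f(\mathbf z)\}a(\mathbf z)K_h^\star(\mathbf z,\mathbf Z^*)\,d\mathbf z$, and so is a well-defined bounded linear functional of $a$. The Riesz representation theorem gives a unique solution. Taking $a=\Delta$ and using (3.1) and (5.9), we get

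$$\|\Delta\|\le C\sum_j\|e_j\|\le Ch^{3/2}+O_p(\sigma_n)=O_p(h).$$

*The derivative.* Dividing (5.7) by $\hat p_j\ge c$ shows that $\Delta_j$ is Lipschitz. Differentiating (5.7) then gives

$$c\|\Delta_j'\|\le\|e_j'\|+\|\bar p_j'\|_\infty\|\Delta_j\|+\sum_{k\ne j}\|\partial\hat p_{jk}\|\,\|\Delta_k\|+\|(\hat p_j-\bar p_j)'\|\,\|\Delta_j\|_\infty .$$

The first three terms on the right are $O_p(1)$, by (5.9) and $\|\Delta\|=O_p(h)$. The last is at most $o_p(1)(\|\Delta_j\|+\|\Delta_j'\|)$, and its derivative part can be absorbed into the left side. Hence $\|\Delta_j'\|=O_p(1)$, and so $\|\hat f_j\|_S=O_p(1)$. $\square$

## 6. A Counterexample Without Normalization

This section is not needed for Theorem 1. It shows that the correction made in Section 2 cannot simply be left out.

Let $X$ and $Z$ be scalar and independent, with $Z$ uniform on $[0,1]$. Let $X$, $U$ and $\varepsilon$ be standard normal, $m=0$ and $\theta^0=1$. Take $\phi_V(t)=(1+t^2)^{-\beta/2}$ with $0<\beta<1/2$, which corresponds to a difference of two independent gamma variables. Let $K$ be the Epanechnikov kernel and $h=g=n^{-1/4}$. All conditions of LHP hold, and (1.2) asserts that $\hat\theta-1=O_p(n^{-1/2})$.

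**Proposition 1.** *In this example, if $K^\circ$ replaces $K^\star$ in* (3.2) *and* (3.3), *then $n^{1/4}(\hat\theta-1)$ converges in probability to $\kappa=\int|v|K(v)\,dv>0$.*

*Proof.* Put $\hat r_W(z)=P_nWK_h^\circ(z,Z^*)$ and $\hat p=\hat r_1$. For $d=1$ the backfitting equation gives $\hat f_W=\hat r_W/\hat p$, however the constant is allocated. With $M(x)=\int_0^1K_h^\circ(z,x)\,dz=1_{[0,1]}^\star(x)$, we therefore have

$$\hat\gamma=P_nX^*YM(Z^*)-\int\frac{\hat r_{X^*}\hat r_Y}{\hat p},\qquad\hat D=P_nX^{*2}M(Z^*)-\int\frac{\hat r_{X^*}^2}{\hat p}-1 .$$

Since $K_h^\circ(z,\cdot)=\{K_h(z,\cdot)1_{[0,1]}\}^\star$, the bound (5.4) holds for $K_h^\circ$ by the same proof. Hence $\|\hat p-\mathrm E\hat p\|_\infty=o_p(1)$, while $\mathrm E\hat p(z)=\int_0^1K_h(z-t)\,dt\ge1/2$. The functions $\hat r_{X^*}$ and $\hat r_Y$ have mean zero, so their squared norms are $O_p(n^{-1}h^{-1-2\beta})=o_p(n^{-1/2})$. Both integrals above are thus $o_p(n^{-1/2})$.

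By (2.2) and (5.3),

$$\mathrm EM(Z^*)=\int_0^1\!\!\int_0^1K_h(t-u)\,dt\,du=1-\kappa h,\qquad \mathrm EM(Z^*)^2\le C .$$

The pair $(X^*,Y)$ is independent of $Z^*$, with $\mathrm EX^*Y=1$ and $\mathrm EX^{*2}=2$. It follows that $\hat\gamma=1-\kappa h+O_p(n^{-1/2})$ and $\hat D=1-2\kappa h+O_p(n^{-1/2})$. Therefore $\hat\theta-1=\kappa h+O_p(n^{-1/2})$. $\square$

## References

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* **62**, 43–72.

Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. *The Annals of Statistics* **39**, 2477–2501.

Dick, J., Hinrichs, A. and Pillichshammer, F. (2014). Proof techniques in quasi-Monte Carlo theory. arXiv:1403.7334.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *The Annals of Statistics* **36**, 2110–2134.

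Han, K. and Park, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *The Annals of Statistics* **46**, 2216–2250.

Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

Lee, E. R., Han, K. and Park, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statistica Sinica* **28**, 2353–2373.

Liang, H., Härdle, W. and Carroll, R. J. (1999). Estimation in a semiparametric partially linear errors-in-variables model. *The Annals of Statistics* **27**, 1519–1535.

Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics* **27**, 1443–1490.

Söhl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. arXiv:1208.0687.

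Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21**, 169–184.

Yu, K., Mammen, E. and Park, B. U. (2011). Semi-parametric regression: Efficiency gains from modeling the nonparametric part. *Bernoulli* **17**, 736–748.

Zaremba, S. K. (1968). Some applications of multidimensional integration by parts. *Annales Polonici Mathematici* **21**, 85–96.

Zhu, L. and Cui, H. (2003). A semi-parametric regression model with errors in variables. *Scandinavian Journal of Statistics* **30**, 429–442.
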